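# A Short Proof of Global Convergence for the Continuous-Time Stochastic Heavy-Ball Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Hu, Li and Zhou bounds the mean time in which the heavy-ball diffusion with stepsize $\varepsilon$ gets past $k$ saddle points and reaches a local minimizer. The bound is an explicit multiple of $k\varepsilon^{-1}\ln(\varepsilon^{-1})$. We give an elementary proof with the same constant. Escape from a saddle follows from one supermartingale, built from differences of independent copies of the process. One energy inequality then handles the whole chain of saddles. The proof uses no exit theorem of Kifer, no invariant manifolds and no exit distributions, and it removes the smooth linearization assumption of the original argument.

**Index Terms.** Heavy-ball method, nonconvex optimization, saddle point, exit time, independent copies.

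## I. Introduction

Consider the problem of finding a local minimizer of a smooth nonconvex function $f:\mathbb R^d\to\mathbb R$. Polyak's heavy-ball method [2], with friction $\alpha>0$ and stepsize $\varepsilon>0$, is the iteration
$$v_j=(1-\alpha\varepsilon)v_{j-1}-\varepsilon\nabla f(x_{j-1}),\qquad x_j=x_{j-1}+\varepsilon v_j .$$
It can stall at a saddle point, and noise is a natural remedy. Hu, Li and Zhou [1] model the noisy iteration by
$$\begin{cases}dx=\varepsilon v\,dt+\varepsilon\sigma_1(x,v)\,dW^1_t,\\ dv=-\varepsilon(\alpha v+\nabla f(x))\,dt+\varepsilon\sigma_2(x,v)\,dW^2_t,\end{cases}\tag{1}$$
where $W^1,W^2$ are independent Brownian motions in $\mathbb R^d$. Informally, their main result [1, Theorem 5.7] says the following.

**Meta-Theorem.** *Suppose that the Hessian has an eigenvalue at most $-\gamma_1<0$ at every saddle point. Then (1) reaches a local minimizer. If it meets at most $k$ saddle points on the way, the mean time required is asymptotically at most*
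$$\frac{k}{4\gamma_1}\Big(\sqrt{\alpha^2+4\gamma_1}+\alpha\Big)\,\varepsilon^{-1}\ln(\varepsilon^{-1}).$$

Theorem 5 is the precise statement. Two points in the wording of [1] need care: the process need not visit every saddle, and it must be kept from drifting to infinity. Section VI gives examples of both.

The main difficulty is to bound the exit time from a saddle with the right constant, uniformly in the starting point. Kifer [3] treated a fixed starting point. Bakhtin [4] gave a simpler proof and sharper asymptotics for additive noise and a simple leading eigenvalue, again for a fixed starting point. To obtain uniformity, [1] follows Hu and Li [5] in assuming a $C^2$ conjugacy to a linear flow and adapting the analysis of [6]. The passage between saddles in [5] also uses exit distributions and the inclination lemma. In the plane, normal forms can replace linearization [7]. The proof below needs only linear algebra, Itô's formula, basic martingale facts and the strong Markov property.

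Several ingredients have precedents. Comparing two trajectories near a saddle is central to the work of Jin et al. [8], [9], where the gradients are deterministic. Indefinite quadratic forms go back to the instability theorems of Lyapunov and Chetaev, and were applied to pairs of orbits by Lewowicz [10]. Weighting the stable and unstable directions to fix the sign of the second-order term appears in [11]. The modified energy of Section IV is standard; see [12]. The nested neighborhoods of the saddles are as in [1], [5]. To our knowledge, the argument with many independent copies in Appendix B is new.

Section II rescales the equation, Section III motivates the method, and Section IV records the energy estimates. Section V states the results and deduces the main theorem. Sections VI and VII contain examples and comments. Appendices A–C complete the proof, and Appendix D is a supplement on unbounded regions.

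## II. The Rescaled Oscillator

The process $Y_t=(x(t/\varepsilon),v(t/\varepsilon))$ solves
$$dY_t=b(Y_t)\,dt+\sqrt\varepsilon\,\sigma(Y_t)\,dW_t,\tag{2}$$
where $W$ is a Brownian motion in $\mathbb R^{2d}$ and
$$b(x,v)=(v,\,-\alpha v-\nabla f(x)),\qquad \sigma=\operatorname{diag}(\sigma_1,\sigma_2).$$
We take $f\in C^3$ and $\sigma$ locally Lipschitz, so that (2) defines a strong Markov process up to a possible explosion time. Its law from the point $y$ is denoted by $\mathbf P_y$. Throughout, $0<\varepsilon<1$ and
$$\ell=\ln(\varepsilon^{-1}),\qquad T_K=\inf\{t\ge0:Y_t\notin K\}.$$

In a compact set, the noise disturbs the ordinary chain rule very little, even over times much longer than $\ell$.

**Lemma 1.** *Let $K$ be compact, $\varphi\in C^2(\mathbb R^{2d})$ and $\delta>0$. With $\mathbf P_y$-probability tending to $1$ as $\varepsilon\to0$, uniformly in $y\in K$,*
$$\Big|\varphi(Y_t)-\varphi(Y_s)-\int_s^t(\nabla\varphi\cdot b)(Y_u)\,du\Big|\le\delta\quad\text{for all }0\le s\le t\le T_K\wedge\varepsilon^{-1/2}.\tag{3}$$

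*Proof.* On this interval, the second-order term in Itô's formula is $O(\sqrt\varepsilon)$, and so is the quadratic variation of the martingale term. Apply Doob's inequality. ∎

## III. Motivation from the Quadratic Case

This section is not used in the proofs. If $f$ is quadratic with a saddle at the origin, the most unstable linear coordinate $u$ of $Y$ satisfies
$$du=\mu_0u\,dt+\sqrt\varepsilon\cdot(\text{noise}),\qquad \mu_0>0 .$$
It grows like $\sqrt\varepsilon\,e^{\mu_0t}$ and reaches order one at time about $\ell/(2\mu_0)$.

For general $f$, the drift of $u$ has an error of order $|Y|^2$, which can be far larger than $u$. The *difference* $Z$ of two independent copies of $Y$ behaves better. While both copies are near the saddle, its drift is linear up to a small multiple of $|Z|$. So two copies should separate in time about $\ell/(2\mu_0)$, and they cannot both stay near the saddle. By independence, a single copy is then unlikely to stay.

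We will use $n$ pairs of copies. This allows the test function to be a plain reciprocal, for the same reason that $|z|^{-2}$ is superharmonic in high dimension.

## IV. The Hamiltonian and Its Dissipation

The Hamiltonian $H(x,v)=\frac12|v|^2+f(x)$ satisfies $\nabla H\cdot b=-\alpha|v|^2\le0$. The equilibria of $b$ are the points $(x,0)$ with $\nabla f(x)=0$. We call an equilibrium a *minimum point* if $x$ is a local minimizer of $f$, and a *saddle point* otherwise.

A small correction makes the dissipation strict. Put
$$F=H+\beta\,v\cdot\nabla f(x),\qquad D=-\nabla F\cdot b .$$
If $0<\beta\le\alpha/(2L+\alpha^2)$, then wherever $\|\nabla^2f\|\le L$ we have
$$\begin{aligned}D&=\alpha|v|^2-\beta\,v^T\nabla^2f\,v+\alpha\beta\,v\cdot\nabla f+\beta|\nabla f|^2\\&\ge\tfrac\alpha2|v|^2+\tfrac\beta2|\nabla f|^2 .\end{aligned}\tag{4}$$
Here we used $\alpha|v\cdot\nabla f|\le\frac12\alpha^2|v|^2+\frac12|\nabla f|^2$.

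At an equilibrium, the Jacobian of $b$ is
$$A=\begin{pmatrix}0&I\\-\nabla^2f&-\alpha I\end{pmatrix}.$$
Suppose that $\nabla^2f\,\xi=\lambda\xi$ with $\xi\neq0$ and $\lambda\le-\gamma_1$. Let $\mu_0$ be the positive root of $\mu_0^2+\alpha\mu_0+\lambda=0$. Then $(\xi,\mu_0\xi)$ is an eigenvector of $A$ with eigenvalue $\mu_0$, and
$$\mu_0\ge\mu:=\frac{\sqrt{\alpha^2+4\gamma_1}-\alpha}{2},\qquad \frac1{2\mu}=\frac{\sqrt{\alpha^2+4\gamma_1}+\alpha}{4\gamma_1}.\tag{5}$$

## V. Global Convergence for a General Objective

### A. Standing assumptions

We assume the following from now on.

1. Every critical point of $f$ is nondegenerate.
2. At each critical point that is not a local minimizer, $\lambda_{\min}(\nabla^2f)\le-\gamma_1<0$.
3. The matrix $\sigma$ is invertible at every saddle point.

The first two conditions are part of the strong saddle property assumed in [1], and the third follows from the ellipticity assumed there. By the first, a compact set contains only finitely many equilibria.

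### B. Leaving a single saddle point

Fix a saddle point $O$ with Jacobian $A$. Let $e_1,\dots,e_{2d}$ be the standard basis of $\mathbb R^{2d}$.

**Lemma 2.** *Let $0<\nu<\mu$, and suppose that no eigenvalue of $A$ has real part $\nu$. There are a quadratic form $q$ and an open ball $G$ centered at $O$ such that, for all $y,y'\in G$ and $z=y-y'$,*
$$\nabla q(z)\cdot\big(b(y)-b(y')\big)\ge2\nu q(z)+|z|^2,\qquad \sum_{i=1}^{2d} q(\sigma(y)e_i)\ge1.\tag{6}$$

The proof is in Appendix A. The form $q$ may take negative values. The second inequality says that the noise nevertheless increases it on average.

**Theorem 3.** *For each $0<\nu<\mu$ there are an open ball $G$ centered at $O$, an integer $n\ge1$ and a constant $C$ such that the exit time $\tau$ from $G$ satisfies*
$$\mathbf P_y(\tau>t)^{2n}\le C\varepsilon^{-1}e^{-2\nu t}\qquad(y\in G,\ t\ge0,\ 0<\varepsilon<1).$$

The proof is in Appendix B. Given $r>0$, choose $\nu<\mu$ with $\frac1{2\nu}<\frac1{2\mu}+r$. Then, for this ball $G$ and hence for every smaller one,
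$$\lim_{\varepsilon\to0}\ \sup_{y\in G}\mathbf P_y\Big(\tau>\Big(\frac1{2\mu}+r\Big)\ell\Big)=0.\tag{7}$$

### C. Passing a chain of saddle points

Fix an arbitrarily small $\varrho>0$. We say that $Y$ *passes* a saddle point if it comes within distance $\varrho$ of it.

**Theorem 4.** *Let $K$ be a compact set containing no minimum point. Let $O_1,\dots,O_m$ be its saddle points, and let $N$ be the number of these that $Y$ passes up to time $T_K$.*

*(a) We have*
$$\lim_{\varepsilon\to0}\ \sup_{y\in K}\mathbf E_y\Big(\frac{T_K}{\ell}-\frac N{2\mu}\Big)^+=0.\tag{8}$$
*In particular, $\sup_{y\in K}\mathbf E_yT_K=O(\ell)$.*

*(b) There are balls $U_i\subset G_i$ centered at $O_i$, of radius less than $\varrho$, for which the following holds up to time $T_K$ with probability tending to $1$, uniformly in $y\in K$. The process stays in $G_i$ between any two visits to $U_i$, and it does not visit $U_j$ after $U_i$ if $H(O_j)>H(O_i)$.*

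The proof is in Appendix C. Part (b) says that the saddles are visited at most once each, in order of height.

### D. The main theorem

Fix an initial point $y_0=(x(0),v(0))$, a tolerance $e>0$, and a compact region $\Omega\ni y_0$ of any size. Around the minimum points $(x^*,0)\in\Omega$, choose any disjoint open neighborhoods $\mathcal U(x^*)$ on which $H<f(x^*)+e$. Let $\mathcal U$ be their union, and set
$$K=\Omega\setminus\mathcal U,\qquad T=T_K .$$

As in [1], convergence means arrival in such a neighborhood. Precisely, the process *converges to $x^*$ in $\Omega$* if $T$ is finite and equals $\inf\{t\ge0:Y_t\in\mathcal U(x^*)\}$. On this event, the hitting time
$$T_x=\inf\{t\ge0:f(x(t))<f(x^*)+e\}$$
of the original process (1) satisfies $\varepsilon T_x\le T$.

Call $\Omega$ *confining* if some $C^2$ function $\Phi$ satisfies $\nabla\Phi\cdot b\le0$ on $\Omega$ and $\Phi>\Phi(y_0)$ on $\partial\Omega$. The basic example is $\Phi=H$, with $\Omega$ the closure of a bounded component of $\{H<H_2\}$ that contains $y_0$.

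Such a component exists for every $H_2>H(y_0)$ if $f$ is bounded below and $|\nabla f|\ge c>0$ for $|x|\ge R_0$. Indeed, following steepest descent at unit speed gives $f(x)\ge\inf f+c(|x|-R_0)$.

**Theorem 5.** *Under the standing assumptions, the following hold.*

*(i) Let $\Omega$ be confining and $\rho>0$. For all small $\varepsilon$, with probability at least $1-\rho$, the process converges to a local minimizer in $\Omega$, visiting saddle points as in Theorem 4(b). In particular, if $(x^*,0)$ is the only minimum point in $\Omega$, it converges to $x^*$ with probability at least $1-\rho$.*

*(ii) Let $\Omega$ be any compact region. Let $\mathcal A_\varepsilon$ be events, with $\liminf_{\varepsilon\to0}\mathbf P(\mathcal A_\varepsilon)>0$, on which the process converges to $x^*$ in $\Omega$ after passing at most $k$ of the saddle points in $\Omega$. Then*
$$\limsup_{\varepsilon\to0}\frac{\mathbf E[T_x\mid\mathcal A_\varepsilon]}{\varepsilon^{-1}\ln(\varepsilon^{-1})}\le\frac k{4\gamma_1}\Big(\sqrt{\alpha^2+4\gamma_1}+\alpha\Big).\tag{9}$$

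*Proof.* If $y_0\in\mathcal U$, then $T=0$ and both claims are trivial. Assume $y_0\in K$.

(i) By Theorem 4(a), $T<\varepsilon^{-1/2}$ with probability tending to $1$. Apply Lemma 1 to $\Phi$ with $0<\delta<\min_{\partial\Omega}\Phi-\Phi(y_0)$. With probability tending to $1$ we get $\Phi(Y_T)\le\Phi(y_0)+\delta$, so $Y_T$ is an interior point of $\Omega$. The process therefore leaves $K$ by entering $\mathcal U$.

(ii) On $\mathcal A_\varepsilon$ we have $\varepsilon T_x\le T$ and $N\le k$. Hence
$$\frac{\mathbf E[T_x\mid\mathcal A_\varepsilon]}{\varepsilon^{-1}\ell}\le\frac k{2\mu}+\frac1{\mathbf P(\mathcal A_\varepsilon)}\,\mathbf E\Big(\frac T\ell-\frac N{2\mu}\Big)^+ .$$
Now use (8) and (5). ∎

The conditioning in [1] is on an event of probability at least $1-\rho$, so it meets the probability requirement in (ii). The same proof bounds the hitting time of $\{H<f(x^*)+e\}$, which is the Hamiltonian form of the result in [1].

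The next statement is not needed for Theorem 5. It covers landscapes with infinitely many saddles, such as periodic ones, and gives conditions under which $\Omega$ can be dropped. Its proof is in Appendix D.

**Proposition 6.** *Suppose in addition that $f$ is bounded below and has bounded Hessian.*

*(a) Suppose that the critical points are uniformly separated and that, for each $s>0$, $|\nabla f|$ is bounded away from zero at distance at least $s$ from them. Then every initial point has a confining region.*

*(b) Suppose that $\sigma$ and $\nabla^3f$ are bounded and that $|\nabla f|$ is bounded away from zero outside a ball. Then, with $\Omega=\mathbb R^{2d}$, the process converges to a local minimizer almost surely for small $\varepsilon$, and Theorem 5(ii) still holds. Moreover, if there are $k$ saddle points in all, then $\limsup_{\varepsilon\to0}\mathbf ET/\ell\le k/(2\mu)$ without conditioning.*

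## VI. Two Examples

These examples explain the form of Theorem 5(i). In both, $\sigma=I$ and $v(0)=0$.

**The route cannot be prescribed.** Part (i) of [1, Theorem 5.7] speaks of passing through all $k$ saddles to a given minimizer. This cannot hold literally for every initial point. Take $f=(x_1^2-1)^2+x_2^2$.

From $x(0)=(1,10)$, which lies above the saddle level, the unperturbed trajectory keeps $x_1=1$ and tends to the minimizer $(1,0)$. With high probability the perturbed trajectory follows it and arrives without approaching the saddle. From $x(0)=(0,10)$, symmetry gives each of the two minimizers probability at most $1/2$ of being reached first. Whenever a prescribed route does have probability bounded away from zero, (9) applies to it.

**Some confinement is necessary.** Let $d=1$. Let $f$ have exactly two critical points, a nondegenerate maximum and a nondegenerate minimum, and be affine with positive slope on a left half-line. This function has the strong saddle property of [1].

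Start in the interior of that half-line. While the position remains there, it is the sum of a decreasing, asymptotically linear function and $\sqrt\varepsilon$ times a fixed process that is almost surely $o(t)$. So, with probability tending to $1$, it never leaves the half-line.

## VII. Concluding Remarks

The time bound of [1] does not depend on knowing where the process leaves a saddle. Separation of independent copies controls how long it stays, and loss of energy prevents its return.

Invertibility of $\sigma$ is used only to ensure that $P\sigma(O)\ne0$, where $P$ is the projection in Appendix A. The vector $w=((\mu_0+\alpha)\xi,\xi)$ is a left eigenvector of $A$ for $\mu_0$, so $w^TP=w^T$. It therefore suffices that $\xi^T\sigma_2(O)\neq0$ at each saddle. In particular, the results also hold when $\sigma_1=0$ and $\sigma_2$ is invertible, that is, when only the gradient is noisy.

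## References

[1] W. Hu, C. J. Li and X. Zhou, "On the global convergence of continuous-time stochastic heavy-ball method for nonconvex optimization," arXiv:1712.05733.

[2] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.* 4, 1964.

[3] Y. Kifer, "The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point," *Israel J. Math.* 40, 1981.

[4] Y. Bakhtin, "Exit asymptotics for small diffusion about an unstable equilibrium," *Stochastic Process. Appl.* 118, 2008.

[5] W. Hu and C. J. Li, "On the fast convergence of random perturbations of the gradient flow," arXiv:1706.00837 (later version with J. Yang).

[6] Y. Bakhtin, "Noisy heteroclinic networks," *Probab. Theory Related Fields* 150, 2011.

[7] S. A. Almada Monter and Y. Bakhtin, "Normal forms approach to diffusion near hyperbolic equilibria," *Nonlinearity* 24, 2011.

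[8] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, "How to escape saddle points efficiently," *ICML*, 2017.

[9] C. Jin, P. Netrapalli and M. I. Jordan, "Accelerated gradient descent escapes saddle points faster than gradient descent," *COLT*, 2018.

[10] J. Lewowicz, "Lyapunov functions and topological stability," *J. Differential Equations* 38, 1980.

[11] G. Menz and A. Schlichting, "Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape," *Ann. Probab.* 42, 2014.

[12] A. Haraux and M. A. Jendoubi, "Convergence of solutions of second-order gradient-like systems with analytic nonlinearities," *J. Differential Equations* 144, 1998.

## Appendix A. Proof of Lemma 2

The matrix $B=A-\nu I$ has no eigenvalue on the imaginary axis. Let $P$ be its spectral projection for the right half-plane, and let $Q=I-P$. By (5), $P\neq0$. The integrals
$$q_+(z)=\int_0^\infty|e^{-tB}Pz|^2dt,\qquad q_-(z)=\int_0^\infty|e^{tB}Qz|^2dt$$
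converge and define quadratic forms. Differentiating $q_\pm(e^{sB}z)$ at $s=0$ gives
$$\nabla q_+(z)\cdot Bz=|Pz|^2,\qquad \nabla q_-(z)\cdot Bz=-|Qz|^2 .$$

Since $P\sigma(O)\ne0$, we have $\sum_iq_+(\sigma(O)e_i)>0$. Set $q=cq_+-4q_-$, with $c\ge4$ so large that $\sum_iq(\sigma(O)e_i)\ge2$. Using $\nabla q(z)\cdot z=2q(z)$, we obtain
$$\nabla q(z)\cdot Az=2\nu q(z)+c|Pz|^2+4|Qz|^2\ge2\nu q(z)+2|z|^2 .$$
For $y,y'$ in a ball $G$ centered at $O$,
$$|b(y)-b(y')-Az|\le|z|\sup_G\|\nabla b-A\| .$$
By continuity of $\nabla b$ and $\sigma$, both inequalities in (6) hold once $G$ is small enough. ∎

## Appendix B. Proof of Theorem 3

Increasing $\nu$ slightly only strengthens the claim, so we may assume that Lemma 2 applies. Take $q$ and $G$ from that lemma. Choose $\kappa>0$ such that $2|\sigma(y)^T\nabla q(z)|^2\le\kappa|z|^2$ for all $y\in G$ and all $z$. Then choose an integer $n\ge2\nu\kappa$.

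**A supermartingale.** Run $2n$ independent copies $Y^1,\dots,Y^{2n}$ of (2) from $y\in G$, until the first time $\tau_*$ at which one of them leaves $G$. Put
$$Z^j=Y^{2j}-Y^{2j-1},\qquad S=2\kappa+\frac1\varepsilon\sum_{j=1}^nq(Z^j),\qquad R=\frac1\varepsilon\sum_{j=1}^n|Z^j|^2 .$$
Then $S_0=2\kappa$. Since $G$ is bounded, $S\le C_0/\varepsilon$ for a constant $C_0$.

By Itô's formula and (6), the drift of $S$ is at least
$$2\nu(S-2\kappa)+R+2n\ \ge\ 2\nu S+R .$$
By the choice of $\kappa$, we also have $d\langle S\rangle\le\kappa R\,dt$.

Let $\eta$ be the first time at which $S=\kappa$, with $\eta=\infty$ if this does not happen by time $\tau_*$. Before $\eta\wedge\tau_*$ we have $S\ge\kappa$, so the drift of $e^{2\nu t}/S_t$ is at most
$$e^{2\nu t}\Big(\frac{2\nu}S-\frac{2\nu S+R}{S^2}+\frac{\kappa R}{S^3}\Big)=e^{2\nu t}\frac R{S^2}\Big(\frac\kappa S-1\Big)\le0 .$$
Stopped at $\eta\wedge\tau_*$, this process is therefore a positive supermartingale with initial value $1/(2\kappa)$.

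Fix $t$ and consider the events $J_1=\{t<\eta\wedge\tau_*\}$ and $J_2=\{\eta\le t,\ \eta<\tau_*\}$. At time $t$, the stopped process is at least $\varepsilon e^{2\nu t}/C_0$ on $J_1$, and it equals $e^{2\nu\eta}/\kappa$ on $J_2$. Hence
$$e^{2\nu t}\,\mathbf P(J_1)\le\frac{C_0}{2\kappa\varepsilon},\qquad \mathbf E\big[e^{2\nu\eta};J_2\big]\le\frac12 .\tag{10}$$

**Restarting at $\eta$.** Write $p(t,y)=\mathbf P_y(\tau>t)$. Fix $t_1<\infty$ and set
$$M=\sup\{e^{2\nu t}p(t,y)^{2n}:\ y\in G,\ 0\le t\le t_1\}<\infty .$$
Let $t\le t_1$. By independence, $p(t,y)^{2n}=\mathbf P(\tau_*>t)$. Moreover, $\{\tau_*>t\}\subset J_1\cup J_2$.

On $J_2$, apply the strong Markov property to the $2n$-tuple at time $\eta$. The conditional probability that all copies stay in $G$ through time $t$ is
$$\prod_{i=1}^{2n}p(t-\eta,Y^i_\eta)\le Me^{-2\nu(t-\eta)},$$
because each factor is at most the $2n$-th root of the right side. Together with (10), this gives
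$$e^{2\nu t}p(t,y)^{2n}\le\frac{C_0}{2\kappa\varepsilon}+\frac M2 .$$
Taking the supremum yields $M\le C_0/(\kappa\varepsilon)$. This bound does not depend on $t_1$, which proves the theorem. ∎

## Appendix C. Proof of Theorem 4

Fix $r>0$, and put $t_\varepsilon=(\frac1{2\mu}+r)\ell$ and $\theta=T_K\wedge\varepsilon^{-1/2}$. Choose $\beta$ so that (4) holds on $K$. Then $D$ is positive on $K$ except at $O_1,\dots,O_m$.

**Neighborhoods.** Around each $O_i$, choose an open ball $G_i$ of radius less than $\varrho$ that satisfies (7) and contains no other equilibrium. Let $\chi_i$ be a smooth function with compact support in $G_i$, equal to $1$ near $O_i$. The gradient of $\chi_i$ vanishes near every zero of $D$ in $K$. By compactness, there is $C_1>0$ with
$$|\nabla\chi_i\cdot b|\le C_1D\quad\text{on }K,\qquad i=1,\dots,m .$$
Set $\delta=1/(4C_1+2)$. Choose closed balls $U_i\subset\{\chi_i=1\}$ centered at $O_i$, so small that $F$ varies by at most $\delta$ on each. Shrink them further so that $\min_{U_j}H>\max_{U_i}H$ whenever $H(O_j)>H(O_i)$.

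**A likely event.** Let $\mathcal G$ be the event that both of the following hold:

- (3) holds for $\varphi=F,\chi_1,\dots,\chi_m$;
- for each $i$, if $Y$ visits $U_i$, then it leaves $G_i$ within time $t_\varepsilon$ of its first visit.

By Lemma 1, (7) and the strong Markov property, $\mathbf P_y(\mathcal G)\to1$ uniformly in $y\in K$. On $\mathcal G$ we have the energy inequality
$$\int_s^tD(Y_u)\,du\le F(Y_s)-F(Y_t)+\delta,\qquad 0\le s\le t\le\theta.\tag{11}$$

**Time near the saddles.** Work on $\mathcal G$, and suppose that $Y_s,Y_t\in U_i$ with $s\le t\le\theta$. The integral in (11) is then at most $2\delta$. For every $u\in[s,t]$, (3) gives
$$\chi_i(Y_u)\ge1-2C_1\delta-\delta=\tfrac12 ,$$
so $Y_u\in G_i$. Thus the process stays in $G_i$ between visits to $U_i$. Up to time $\theta$, it therefore spends at most $t_\varepsilon$ in each $U_i$, and it visits at most $N$ of these balls.

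**Time elsewhere.** On $K\setminus\bigcup_iU_i$, the function $D$ has a positive lower bound. Also, $F$ is bounded on $K$. By (11) with $s=0$ and $t=\theta$, the time spent in this set is at most a constant $C_2$. Therefore, on $\mathcal G$,
$$\theta\le C_2+Nt_\varepsilon\le C_2+mt_\varepsilon .$$
For small $\varepsilon$ the right side is less than $\varepsilon^{-1/2}$, so $\theta=T_K$ and
$$T_K\le C_2+Nt_\varepsilon\quad\text{on }\mathcal G.\tag{12}$$
This also proves the first claim in (b). The second follows from Lemma 1 applied to $H$, with an error smaller than all the gaps $\min_{U_j}H-\max_{U_i}H$ arranged above.

**Expectation.** By (12), there is $C_3$ such that $\sup_{y\in K}\mathbf P_y(T_K>C_3\ell)\le\frac12$ for small $\varepsilon$. The Markov property gives $\mathbf P_y(T_K>jC_3\ell)\le2^{-j}$ for all $j\geq1$. Hence $\mathbf E_y(T_K/\ell)^2\le C_4$, uniformly in $y\in K$ and small $\varepsilon$. By (12) and the Cauchy–Schwarz inequality,
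$$\mathbf E_y\Big(\frac{T_K}\ell-\frac N{2\mu}\Big)^+\le mr+\frac{C_2}\ell+\sqrt{C_4\,\mathbf P_y(\mathcal G^c)} .$$
Letting $\varepsilon\to0$ and then $r\to0$ proves (8). ∎

## Appendix D. Proof of Proposition 6

Add a constant so that $f\ge0$, and let $L$ bound the Hessian. Then $|\nabla f|^2\le2Lf$, so $|v\cdot\nabla f|\le\sqrt L\,H$. For small $\beta$, inequality (4) holds everywhere and $F\ge H/2\ge0$.

**(a)** Choose $s>0$ so that distinct equilibria are more than $4s$ apart. Let $\zeta$ be a smooth function equal to $1$ on $\{|y|\le s\}$ and supported in $\{|y|<2s\}$. With $\psi(y)=\sqrt{1+|y|^2}$, put
$$\chi(y)=\psi(y)-\sum_O\zeta(y-O)\big(\psi(y)-\psi(O)\big),$$
where the sum runs over all equilibria. This function tends to infinity, has bounded gradient, and is constant within distance $s$ of each equilibrium.

Outside those balls, $|\nabla H|$ is bounded away from zero, so (4) gives $|b|\le CD$ there. Thus, for small $c>0$, the function $\Phi=F+c\chi$ satisfies $\nabla\Phi\cdot b\le0$ everywhere and tends to infinity. The region $\{\Phi\le\Phi(y_0)+1\}$ is confining.

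**(b)** As shown in Section V-D, $H$ has compact sublevel sets. There are finitely many equilibria. The generator $\mathcal L$ of (2) satisfies
$$\mathcal LF\le-D+C\varepsilon(1+|v|).$$
Hence there are $c>0$ and a closed ball $B_0$, containing $y_0$ and all equilibria, such that $\mathcal LF\le-c$ outside $B_0$ for small $\varepsilon$. By Itô's formula, the process does not explode, and its mean hitting time of $B_0$ from $y$ is at most $F(y)/c$.

Choose $h>\max_{B_0}H$, and put $K'=\{H\le h\}\setminus\mathcal U$. An *attempt* starts in $B_0$ and runs until the exit time from $K'$. It *fails* if it ends on $\{H=h\}$; otherwise it ends by entering $\mathcal U$. By Theorem 4(a) and Lemma 1 applied to $H$, an attempt has mean duration $O(\ell)$ and failure probability at most some $p_\varepsilon\to0$, uniformly over $B_0$.

After a failure, wait for the process to return to $B_0$, which takes mean time $O(1)$, and begin another attempt. The strong Markov property gives
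$$0\le\mathbf E(T-T_{K'})\le O(\ell)\sum_{j\ge1}p_\varepsilon^{\,j}=o(\ell).$$
In particular, $T$ is finite almost surely. Combining this with (8) for $K'$, we get
$$\mathbf E\Big(\frac T\ell-\frac N{2\mu}\Big)^+\to0,$$
where $N$ now counts the saddles passed up to time $T$. The unconditional bound follows at once, and (9) follows as in the proof of Theorem 5(ii). ∎
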